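\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\ours}{\textsc{LevelCut}}
\newcommand{\proxcocoa}{\textsc{proxCoCoA}$^{+}$}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\loc}{loc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{$L_1$-Regularized Distributed Optimization\\ in $O(\epsilon^{-1/3})$ Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

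\begin{abstract}
When the features of a sparse linear model are spread over many machines, a main cost of fitting it is the number of communication rounds. The \proxcocoa{} method of Smith, Forte, Jordan and Jaggi reaches duality gap $\epsilon$ in $O(Z)$ rounds, where $Z=L^2n^2/(\tau\epsilon)$ for $n$ features, weights bounded by $L$, and a $(1/\tau)$-smooth loss. Accelerated methods have bounds of order $Z^{1/2}$. We give a deterministic method that needs $O(1+Z^{1/3})$ rounds, with the same assumptions on the problem, the same message length, and the same duality gap. If a solution has $L_1$-norm at most $B$, the method reaches suboptimality $\epsilon$ in $O((B^2\log^2 n/(\tau\epsilon))^{1/3}+\log n)$ rounds. For strongly convex regularizers, the round count grows with the cube root of the condition number. The first bound is optimal up to a constant in a class of methods with unlimited local computation.
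\end{abstract}

\section{Introduction}

We study how much communication is needed to solve
\[
\min_{\alpha\in\R^n}\ f(A\alpha)+\lambda\|\alpha\|_1 ,
\]
and its analogues with other separable regularizers, when the columns of $A\in\R^{d\times n}$ are stored on different machines. In applications such as Lasso and sparse logistic regression, $n$ can be far larger than $d$. We therefore allow only vectors of length $d$ to be exchanged.

Smith, Forte, Jordan and Jaggi \cite{SFJJ} developed \proxcocoa{} for this setting. Their main theorem shows that the duality gap after $T$ rounds decays like $1/T$. Ma et al.\ \cite{Acc} later obtained $1/T^2$ for the suboptimality by adding Nesterov acceleration. This is the familiar limit for smooth convex problems when one knows only the operator norm of $A$.

The theorem of \cite{SFJJ}, however, assumes that every \emph{column} of $A$ has norm at most one. This bounds the sum of the squared singular values, so only a few directions in $\R^d$ can have large curvature. We show that a distributed method can exploit this, even though the objective is neither quadratic nor smooth and no machine sees all of it. The resulting rate is $1/T^3$.

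\subsection{Contributions}

\paragraph{A cubic rate for the duality gap.}
We replace the round bounds in both theorems of \cite{SFJJ} by their cube roots (Theorems~\ref{thm:main} and~\ref{thm:sc}; in the second, a logarithmic factor is retained). This also improves on the accelerated bounds; see Table~\ref{tab:rates}.

\paragraph{Logarithmic dependence on the number of features.}
For $L_1$-regularized problems, our suboptimality bound depends on $\|\as\|_1$ and only logarithmically on $n$ (Theorem~\ref{thm:sparse}). The main tool is a mirror map that adapts to the largest value each coordinate has taken so far.

\paragraph{A matching lower bound.}
The rate $1/T^3$ cannot be improved by support-respecting methods, even for Lasso on two machines (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $L$-bounded support & $\|\as\|_1\le B$ & $\mu$-strongly convex\\
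\midrule
\proxcocoa{} \cite{SFJJ} & $L^2n^2/(\tau\epsilon)$ & $B^2n^2/(\tau\epsilon)$ & $n/(\mu\tau)$\\
Acceleration \cite{BT,Acc,Nes04,Nes05} & $(L^2n^2/(\tau\epsilon))^{1/2}$ & $(B^2/(\tau\epsilon))^{1/2}$ & $(n/(\mu\tau))^{1/2}$\\
This paper & $(L^2n^2/(\tau\epsilon))^{1/3}$ & $(B^2/(\tau\epsilon))^{1/3}$ & $(n/(\mu\tau))^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Worst-case round bounds that are independent of $d$, up to logarithmic factors. Earlier methods are granted exact local solves. Our first entry hides no logarithm.}
\label{tab:rates}
\end{table}

\section{Setup}\label{sec:setup}

We use the problem class and notation of \cite{SFJJ}:
\begin{equation}\label{eq:A}\tag{A}
\min_{\alpha\in\R^n}\ \Big[\ \bD(\alpha):=f(A\alpha)+g(\alpha)\ \Big],\qquad g(\alpha)=\sum_{i=1}^n g_i(\alpha_i).
\end{equation}
Throughout, $f:\R^d\to\R$ is convex and $(1/\tau)$-smooth, each $g_i:\R\to\R\cup\{+\infty\}$ is closed, proper and convex, and the columns of $A$ satisfy $\|x_i\|\le1$. We write $\as$ for a minimizer. Unmarked norms are Euclidean, and $\|h\|_H^2:=h^THh$.

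\paragraph{Data partitioning.}
Machine $k\in[K]$ holds $x_i$, $g_i$ and the variable $\alpha_i$ for $i\in\bP_k$. The partition $\{\bP_k\}$ of $[n]$ is arbitrary and need not be balanced. A coordinator knows $f$ and the numerical parameters in the theorems, but neither $A$ nor $g$.

\paragraph{Communication.}
In one \emph{round}, the coordinator broadcasts a vector in $\R^d$ and $O(1)$ scalars. Each machine replies with a vector in $\R^d$ and $O(1)$ scalars, and the coordinator receives only the sums of the replies. Apart from the scalars, this is the communication of one iteration of \proxcocoa. We count rounds, and computations between rounds are exact.

\section{The \ours{} Algorithmic Framework}\label{sec:alg}

The method runs in phases. A phase (Algorithm~\ref{alg:phase}) starts from a point $\alpha^0$ and tries to reach the level $\ell=\bD(\alpha^0)-\Delta$. It works with the Lagrangian
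\[
\Lag(\alpha,w):=w^TA\alpha+g(\alpha)-f^*(w),\qquad \max_w\Lag(\alpha,w)=\bD(\alpha).
\]
Once the coordinator has received $A\alpha$ and $g(\alpha)$, it knows the whole function $\Lag(\alpha,\cdot)$.

\paragraph{Data-local subproblems.}
For a scale $m>0$, define
\[
\phi_m(t):=\begin{cases} t^2/(2m), & |t|\le m,\\ |t|\log(|t|/m)+m/2, & |t|>m,\end{cases}
\qquad
V_m(u,z):=\phi_m(u)-\phi_m(z)-\phi_m'(z)(u-z).
\]
Thus $\phi_m''(t)=1/\max\{m,|t|\}$. For vectors, put $V_m(u,z):=\sum_iV_{m_i}(u_i,z_i)$. Each machine stores its block of a center $z\in\R^n$ and of a vector of scales $m\in\R^n$. Given a broadcast vector $y\in\R^d$, the machines can compute
\begin{equation}\label{eq:loc}
\loc(y):=\argmin_{\alpha\in\R^n}\ \big\{y^TA\alpha+g(\alpha)+\nu V_m(\alpha,z)\big\}.
\end{equation}
This splits into $n$ scalar problems. Each has a unique solution, because $\phi_m$ is strictly convex and superlinear. The sensitivity of \eqref{eq:loc} to $y$ is measured by
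\begin{equation}\label{eq:S}
S:=\frac{\nu}{\Delta}\sum_{i=1}^n m_i\,x_ix_i^T .
\end{equation}
This matrix is never formed. One product $Sh$ costs one round.

\paragraph{Choice of the broadcast vector.}
The coordinator keeps a polyhedron $C\subseteq\R^d$. For $c\in\R^d$ and $Q\succ0$, let
\[
E(c,Q):=\{c+rQ^{1/2}\xi:\|\xi\|\le1\},\qquad
\Psi(c,Q):=\frac{\|c-w_0\|^2}{r^2}+\tr Q-d-\log\det Q\ \ge 0 .
\]
It broadcasts the center $c$ of the solution of
\begin{equation}\label{eq:ell}
\min\ \{\Psi(c,Q): E(c,Q)\subseteq C\}.
\end{equation}
In the variables $(c,Q^{1/2})$, the constraints are closed and convex, and $\Psi$ is strictly convex with compact sublevel sets. So \eqref{eq:ell} has a unique solution whenever $C$ has an interior point. This is always the case, since every cut retains half of the current ellipsoid.

\begin{algorithm}[t]
\caption{One phase of \ours{} for Problem \eqref{eq:A}}\label{alg:phase}
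\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha^0\in\dom g$, target decrease $\Delta>0$, initial scale $\omega>0$, size bound $\Lambda>0$
\STATE $\kappa:=(\Lambda^2/(\tau\Delta))^{1/3}$,\quad $\nu:=\kappa\Delta/\Lambda$,\quad $r:=\nu/2$,\quad $\ell:=\bD(\alpha^0)-\Delta$,\quad $w_0:=\nabla f(A\alpha^0)$
\STATE $z:=0$,\quad $m:=(\omega,\dots,\omega)$,\quad $N:=0\in\R^{d\times d}$,\quad $C:=\R^d$,\quad $\mathcal{A}:=\{\alpha^0\}$
\FOR{$\lfloor66\kappa\rfloor+1$ iterations}
\STATE solve \eqref{eq:ell} and broadcast $c$; the machines compute $a:=\loc(c)$; reduce $Aa$ and $g(a)$
\STATE add $a$ to $\mathcal A$; \textbf{if} $\bD(a)<\ell$ \textbf{then} leave the loop
\STATE $H:=I+N$,\quad $w:=\argmin\{\|y-c\|_H:\Lag(a,y)\ge\ell\}$,\quad $h:=w-c$
\IF{$\|h\|_H>r$}
\STATE \emph{cut step:} $C:=C\cap\{y:h^TH(y-c)\ge0\}$
\ELSE
\STATE broadcast $w$; reduce $Sh$
\IF{$h^TSh>\|h\|_H^2$}
\STATE \emph{curvature step:} $q:=Sh-Nh$,\quad $N:=N+qq^T/(h^Tq)$
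\ELSE
\STATE \emph{mirror step:} the machines set $z:=\loc(w)$, and then $m_i:=\max\{m_i,|z_i|\}$ for all $i$
\ENDIF
\ENDIF
\ENDFOR
\STATE find a probability vector $p$ on $\mathcal A$ minimizing $f(\sum_a p_aAa)+\sum_a p_a\,g(a)$
\STATE \textbf{Output:} $\bar\alpha:=\sum_a p_a\,a$
\end{algorithmic}
\end{algorithm}

\paragraph{Interpretation.}
Each kind of step uses up a limited resource. Mirror steps use up the regret budget of the machines. Curvature steps use up the trace of $S$. Cut steps raise the value of \eqref{eq:ell}, which stays bounded unless some mixture of the points in $\mathcal A$ reaches the level. The parameters are chosen so that all three budgets are $O(\kappa)$.

\begin{remark}[Cost of a phase]\label{rem:cost}
One round provides $A\alpha^0$ and $g(\alpha^0)$. Each iteration takes at most two rounds, with the instruction to take a mirror step attached to the next broadcast. Sending $p$ takes at most one round per entry. A phase therefore takes at most $198\kappa+5$ rounds.
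\end{remark}

\subsection{Primal-Dual Context}

The dual of \eqref{eq:A} is
\begin{equation}\label{eq:B}\tag{B}
\min_{w\in\R^d}\ \Big[\ \bP(w):=f^*(w)+\sum_{i=1}^n g_i^*(-x_i^Tw)\ \Big].
\end{equation}
We measure accuracy by the certificate used in \cite{SFJJ},
\begin{equation}\label{eq:gap}
G(\alpha):=\bD(\alpha)+\bP(\nabla f(A\alpha))
=\sup_{u\in\dom g}\big\{\nabla f(A\alpha)^TA(\alpha-u)+g(\alpha)-g(u)\big\}.
\end{equation}
It satisfies $G(\alpha)\ge\bD(\alpha)-\bD(\as)$, and it can be much larger than the right-hand side. To make $G$ small at the same rate, we apply the phases to a sequence of regularized problems (Appendix~\ref{app:gap}).

\section{Convergence Analysis}\label{sec:conv}

All results assume the setup of Section~\ref{sec:setup}. The guarantees are deterministic, and $O(\cdot)$ hides only absolute constants. In particular, the bounds do not depend on $d$, $K$ or the partition. The schedules of phases are given with the proofs in Appendix~\ref{app:proofs}.

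\subsection{General Convex $g_i$}

\begin{definition}[\cite{SFJJ}]
The function $g_i$ has \emph{$L$-bounded support} if $\dom g_i\subseteq[-L,L]$.
\end{definition}

\begin{theorem}\label{thm:main}
Let every $g_i$ have $L$-bounded support. For any $\epsilon>0$, \ours{} finds $\alpha$ with $G(\alpha)\le\epsilon$ in
\[
O\bigg(1+\Big(\frac{L^2n^2}{\tau\epsilon}\Big)^{1/3}\bigg)
\]
rounds.
\end{theorem}

Theorem~1 of \cite{SFJJ} gives this gap in expectation after a number of rounds with leading term of order $L^2n^2/((1-\Theta)\tau\epsilon)$, where $\Theta\in[0,1)$ describes the local solver. For an example, map the support vector machine with regularizer $\frac\lambda2\|w\|^2$ to \eqref{eq:B}, so that $\tau=\lambda$ and $L=1/n$. Theorem~\ref{thm:main} then gives $O(1+(\lambda\epsilon)^{-1/3})$ rounds.

\paragraph{Sparse solutions.}
The product $nL$ is the largest $L_1$-norm in the box $[-L,L]^n$. For suboptimality, it can be replaced by the $L_1$-norm of a solution, and bounded support is not needed.

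\begin{theorem}\label{thm:sparse}
Suppose that a minimizer satisfies $\|\as\|_1\le B$ and $\|\as\|_\infty\le L$, where $0<B\le nL$. Put $\varrho:=\log(7nL/B)$. For any $\epsilon>0$, \ours{} finds $\alpha$ with $\bD(\alpha)-\bD(\as)\le\epsilon$ in
\[
O\bigg(\varrho+\Big(\frac{B^2\varrho^2}{\tau\epsilon}\Big)^{1/3}\bigg)
\]
rounds.
\end{theorem}

One can always take $L=B$, which gives $\varrho=\log(7n)$. For Lasso and sparse logistic regression we have $f\ge0$, so $B=f(0)/\lambda$ is valid. This is the value of $B$ used in \cite{SFJJ}, where the bound is of order $B^2n^2/(\tau\epsilon)$.

\subsection{Strongly Convex $g_i$}

The next result covers the elastic net.

\begin{theorem}\label{thm:sc}
Let every $g_i$ be $\mu$-strongly convex with $\mu>0$, and let $0\in\dom g$. For any $\epsilon>0$, \ours{} finds $\alpha$ with $G(\alpha)\le\epsilon$ in
\[
O\bigg(\Big(1+\Big(\frac{n}{\mu\tau}\Big)^{1/3}\Big)\log\Big(2+\frac{n\,G(0)}{\mu\tau\epsilon}\Big)\bigg)
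\]
rounds.
\end{theorem}

\subsection{Lower Bound}

Consider Lasso instances in which $f(v)=\|v-b\|^2/(2\tau)$ and $g_i$ is $\lambda|\cdot|$ restricted to $[-L,L]$, with $\lambda>0$. For $I\subseteq[d]$, let $\mathrm{cl}_k(I)$ be the smallest set $J\supseteq I$ such that every column of machine $k$ whose support meets $J$ is supported in $J$. Put $I_0:=\operatorname{supp}b$ and $I_t:=\bigcup_k\mathrm{cl}_k(I_{t-1})$.

\begin{definition}
A method is \emph{support-respecting} if its output $\alpha$ after $T$ rounds satisfies $\operatorname{supp}(A\alpha)\subseteq I_{T+1}$.
\end{definition}

This lets a machine compute without limit on all of its data that is connected to coordinates it has already seen. The class contains \ours{} (Appendix~\ref{app:lower}), accelerated proximal gradient descent, and \proxcocoa{} and its accelerated version with exact local solves, all started at zero.

\begin{theorem}\label{thm:lower}
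Let $T\ge0$ be an integer, let $n\ge2T+4$ be even, and let $\tau>0$ and $0<B\le nL$. There is a Lasso instance as above, with $d=2T+5$, a balanced partition over two machines, and $\|\as\|_1\le B$, on which the output of every support-respecting method after $T$ rounds satisfies
\[
G(\alpha)\ \ge\ \bD(\alpha)-\bD(\as)\ \ge\ \frac{B^2}{128\,\tau\,(T+2)^3}.
\]
\end{theorem}

Within this class, and in dimensions at least proportional to $T$, Theorem~\ref{thm:main} is therefore optimal up to a constant (take $B=nL$). Theorem~\ref{thm:sparse} is optimal up to its dependence on $\varrho$.

\section{Related Work}

\paragraph{Distributed solvers.}
The framework of \cite{SFJJ} is developed further in \cite{JMLR}. With exact local solves and safe parameters, the accelerated method of \cite{Acc} has suboptimality $O(K\sum_k\|A\as_{[k]}\|^2/(\tau T^2))$, where $\as_{[k]}$ is the block of machine $k$. For balanced partitions this is $O(L^2n^2/(\tau T^2))$ in the worst case. Accelerated gradient methods \cite{BT,Nes04,Nes05} give the same power of $T$. We know of no earlier dimension-free bound with a better power for \eqref{eq:A} in this communication model. Statistical preconditioning \cite{Disco} can be faster, but it needs the machines to hold similar data.

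\paragraph{Matrix-vector methods.}
The closest work in technique is that of Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}. They solve $\ell_2$-$\ell_1$ bilinear games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. For minimizing $\|A\alpha\|$ over the simplex, this corresponds to our exponent. Our curvature step adapts their ``smooth until proven guilty'' idea, in which a failed step improves a model of the matrix. Their method assembles an explicit low-rank approximation of $A$ from vectors of length $n$ and optimizes over it centrally, which our coordinator cannot do. Here cut steps take the place of that central solve. We also control the change of local geometry by running maxima, where \cite{KOS2} uses a multi-point proximal scheme. Earlier, Liu et al.\ \cite{Liu} obtained a cube-root dependence on the strong convexity parameter for quadratics whose Hessian has bounded trace.

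\paragraph{Gradient methods on the $L_1$ ball.}
Ouyang \cite{Ouy} proved a $1/T^3$ rate for quadratics on the $L_1$ ball. Mart\'inez-Rubio et al.\ \cite{MBGM} proved it, up to logarithms, for all convex functions that are smooth in the Euclidean norm. These methods process gradients in $\R^n$. Applied to $f(A\,\cdot)$, the bound of \cite{MBGM} is $\tilde O(\|A\|^2B^2/(\tau T^3))$, and $\|A\|^2$ can be as large as $n$.

\paragraph{Cutting planes.}
Projection onto a level set comes from level methods \cite{LNN}. Problem \eqref{eq:ell} is a regularized form of the method of inscribed ellipsoids \cite{TKE}, and the proof of Lemma~\ref{lem:cut} adapts the argument for Khachiyan's volume inequality \cite{Kha}. The function $\Psi$ is twice a Gaussian relative entropy, as in confidence-weighted learning \cite{CW}. Obozov and Gasnikov \cite{OG} give a different cutting-plane method whose step count is likewise bounded by a squared distance plus a log-determinant. They use it to interpolate between acceleration and dimension-dependent rates.

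\paragraph{Other ingredients.}
The mirror step is an extragradient step \cite{Nem}, and the curvature step is the classical symmetric rank-one update. Mirror maps that interpolate between quadratic and entropic behavior appear in \cite{GHS}. The passage from suboptimality to a small subgradient is the recursive regularization of \cite{AZ,LOZ}. Our lower bound uses Nesterov's chain \cite{Nes04}, divided between two machines as in \cite{AS}, with each column replicated.

\section{Limitations}

Our rates are for a new algorithm, and we do not claim them for \proxcocoa{} itself. We solve scalar local problems exactly, where \cite{SFJJ} allows an arbitrary approximate solver for a larger local problem. The coordinator solves convex programs between rounds, and a phase stores $O(1+\kappa)$ points. We have not analyzed rounding errors or run experiments, so we make no claim about wall-clock time. Data-dependent bounds such as that of \cite{Acc} can be smaller on particular instances, and dimension-dependent cutting-plane bounds can be smaller when $d$ is below our round count. Finally, Theorem~\ref{thm:lower} does not cover arbitrary communication protocols.

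\appendix
\part*{Appendix}

\section{Standard Facts}

Since $f$ is $(1/\tau)$-smooth, $f^*$ is $\tau$-strongly convex \cite{BC}. Hence, for $\alpha\in\dom g$, the closed concave function $\Lag(\alpha,\cdot)$ attains its maximum $\bD(\alpha)$ at $\nabla f(A\alpha)$, and
\begin{equation}\label{eq:concave}
\Lag(\alpha,w)\le\bD(\alpha)-\tfrac\tau2\|w-\nabla f(A\alpha)\|^2 .
\end{equation}
In particular, the projection $w$ in Algorithm~\ref{alg:phase} exists whenever $\bD(a)\ge\ell$.

The optimality condition for $a=\loc(y)$ gives the three-point inequality: for all $u$,
\begin{equation}\label{eq:three}
y^TAa+g(a)+\nu V_m(a,z)+\nu V_m(u,a)\ \le\ y^TAu+g(u)+\nu V_m(u,z).
\end{equation}

Put $\beta:=n/\tau$. Since $\|A\|^2\le\sum_i\|x_i\|^2\le n$, the function $f(A\,\cdot)$ is $\beta$-smooth. The proximal gradient map
\[
\PG(y):=\argmin_\alpha\ \big\{\nabla f(Ay)^TA\alpha+g(\alpha)+\tfrac\beta2\|\alpha-y\|^2\big\}
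\]
can be evaluated in two rounds. It is nonexpansive and fixes every minimizer of $\bD$ \cite{BC}. By \cite[Lemma~2.3]{BT}, it also satisfies
\begin{equation}\label{eq:pg}
\bD(\PG(y))-\bD(\as)\le\tfrac\beta2\|y-\as\|^2\qquad\text{for all }y\in\R^n .
\end{equation}

\section{Convergence Proofs}\label{app:proofs}

We first bound the number of steps of each kind in a phase, and then combine phases to prove the theorems.

\subsection{The Local Subproblems}

Both lemmas in this subsection are about scalars. The first bounds the error of an extragradient step in terms of the current scale, however far the step moves.

\begin{lemma}\label{lem:step}
If $|z|\le m$ and $|\theta|\le\frac12$, then for all $a,b\in\R$,
\[
\theta(a-b)-V_m(b,a)-V_m(a,z)\le2m\theta^2 .
\]
\end{lemma}

\begin{proof}
The conjugate $\psi:=\phi_m^*$ has $\psi''(y)=m\exp([|y|-1]_+)$. Let $y=\phi_m'(a)$. Then $\psi'(y)=a$, $\psi''(y)=\max\{m,|a|\}$, and $\psi''(y+t)\le e^{|t|}\psi''(y)$. By Taylor's theorem,
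\begin{align*}
\sup_b\{\theta(a-b)-V_m(b,a)\}
&=\psi(y-\theta)-\psi(y)+\theta\psi'(y)\\
&\le\tfrac12e^{1/2}\theta^2\max\{m,|a|\}
\ \le\ 2m\theta^2+\tfrac14[|a|-2m]_+ .
\end{align*}
If $|a|\le2m$, we are done because $V_m(a,z)\ge0$. Otherwise assume $a>2m$, by symmetry. We have $\phi_m'(z)\le1$, and $\phi_m'(t)\ge1+\log2$ for $t\ge2m$. Therefore
\[
V_m(a,z)=\int_z^a(\phi_m'(t)-\phi_m'(z))\,dt\ \ge\ (a-2m)\log2\ \ge\ \tfrac14(a-2m). \qedhere
\]
\end{proof}

The second lemma shows that growth of the scale contributes a \emph{negative} term to the regret. This is what keeps the trace of $S$ small. We use the convention $0\log0=0$.

\begin{lemma}\label{lem:max}
Let $t\ge0$, $z^{(0)}=0$ and $m^{(0)}=\omega$. Let $z^{(1)},\dots,z^{(t)}\in\R$ be arbitrary, and put $m^{(j)}=\max\{m^{(j-1)},|z^{(j)}|\}$. Then for every $u\in\R$,
\[
\sum_{j=1}^t\Big[V_{m^{(j-1)}}(u,z^{(j-1)})-V_{m^{(j-1)}}(u,z^{(j)})\Big]
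\le|u|\log\frac{4|u|}{\omega}+\frac\omega2-\frac{m^{(t)}}4 .
\]
\end{lemma}

\begin{proof}
Let $W_m(z):=V_m(u,z)-\phi_m(u)=(z-u)\phi_m'(z)-\phi_m(z)$. The sum equals
\[
W_\omega(0)-W_{m^{(t)}}(z^{(t)})+\sum_{j=1}^t\big[W_{m^{(j)}}(z^{(j)})-W_{m^{(j-1)}}(z^{(j)})\big].
\]
Here $W_\omega(0)=0$. For $|z|\le m$ we have $W_m(z)=z^2/(2m)-uz/m\ge-|u|$. A bracket vanishes unless the scale grows from some $m$ to $m'=|z|>m$. In that case
\[
W_{m'}(z)=\frac{m'}2-u\sgn z,\qquad
W_m(z)=m'-\frac m2-u\sgn(z)\Big(1+\log\frac{m'}m\Big),
\]
so the bracket is at most $|u|\log(m'/m)-(m'-m)/2$. These bounds telescope, and the sum is at most
\[
|u|+|u|\log\frac{m^{(t)}}\omega-\frac{m^{(t)}-\omega}2 .
\]
For $u=0$ the claim follows directly. For $u\ne0$, use $|u|\log\frac{m^{(t)}}{4|u|}\le\frac{m^{(t)}}4-|u|$.
\end{proof}

\subsection{Mirror Steps and Curvature Steps}

We measure the size of $u\in\R^n$ by
\[
\Lambda_\omega(u):=\sum_{i=1}^n\Big(|u_i|\log\frac{4|u_i|}{\omega}+\frac\omega2\Big).
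\]
The parameters of Algorithm~\ref{alg:phase} satisfy
\begin{equation}\label{eq:par}
\frac{\nu\Lambda}{\Delta}=\kappa,\qquad \frac{\Delta}{\tau\nu^2}=\kappa .
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that $\Lambda_\omega(\as)\le\Lambda$ and $\bD(\alpha^0)-\bD(\as)\ge2\Delta$. Then Algorithm~\ref{alg:phase} takes at most $2\kappa$ mirror steps and at most $4\kappa$ curvature steps. Moreover, $N$ is nondecreasing in the semidefinite order, and $\tr N\le4\kappa$ throughout.
\end{lemma}

\begin{proof}
Consider a mirror step. Let $z,m$ be the values before the step, and let $z^+=\loc(w)$. Apply \eqref{eq:three} to $a=\loc(c)$ with $u=z^+$, and to $z^+=\loc(w)$ with $u=\as$. Adding the two inequalities gives
\begin{align*}
\Lag(a,w)-\Lag(\as,w)\le{}& h^TA(a-z^+)-\nu V_m(z^+,a)-\nu V_m(a,z)\\
&+\nu\big[V_m(\as,z)-V_m(\as,z^+)\big].
\end{align*}
The left-hand side is at least $\ell-\bD(\as)\ge\Delta$. Put $\theta_i:=x_i^Th/\nu$. Since $\|h\|\le\|h\|_H\le r=\nu/2$, we have $|\theta_i|\le\frac12$. Also $|z_i|\le m_i$ at all times. By Lemma~\ref{lem:step} and \eqref{eq:S}, the first line of the right-hand side is at most
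\[
2\nu\sum_im_i\theta_i^2=\frac{2\Delta}{\nu^2}\,h^TSh\le\frac{2\Delta}{\nu^2}\|h\|_H^2\le\frac\Delta2 .
\]
Thus $\Delta/2\le\nu[V_m(\as,z)-V_m(\as,z^+)]$.

Only mirror steps change $z$ and $m$. Sum over the first $t\ge0$ of them and apply Lemma~\ref{lem:max} to each coordinate. If $m$ now denotes the scales after these steps, we obtain
\[
\frac{t\Delta}2\le\nu\Big(\Lambda-\frac{\|m\|_1}4\Big).
\]
By \eqref{eq:par}, this gives $t\le2\kappa$. It also gives $\|m\|_1\le4\Lambda$, and hence $\tr S\le\nu\|m\|_1/\Delta\le4\kappa$ throughout the phase.

Next we show that $0\preceq N\preceq S$ at all times. This holds initially, and mirror steps can only increase $S$. At a curvature step, put $M:=S-N\succeq0$, so that $q=Mh$. The test for this step says that $h^TMh>\|h\|^2$; in particular $h\neq0$. By the Cauchy--Schwarz inequality for $M$,
\[
0\preceq \frac{Mhh^TM}{h^TMh}\preceq M .
\]
So the update increases $N$ and preserves $N\preceq S$. It raises the trace of $N$ by
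\[
\frac{\|Mh\|^2}{h^TMh}\ge\frac{h^TMh}{\|h\|^2}>1 .
\]
Since $\tr N\le\tr S\le4\kappa$, there are at most $4\kappa$ such steps.
\end{proof}

\subsection{Cut Steps}

\begin{lemma}\label{lem:cut}
Let $(c,Q)$ solve \eqref{eq:ell}, and let $s_0\ne0$. If $E(c',Q')\subseteq C\cap\{y:s_0^T(y-c)\ge0\}$, then $\Psi(c',Q')\ge\Psi(c,Q)+\frac15$.
\end{lemma}

\begin{proof}
Translate and rescale so that $w_0=0$ and $r=1$. Write $\Psi$ and $\Psi'$ for the two values. Choose an invertible $X$ and a positive diagonal matrix $\Gamma=\operatorname{diag}(\gamma_i)$ with $Q=XX^T$ and $Q'=X\Gamma^2X^T$. Put
\[
\eta:=\min_i\gamma_i,\qquad \bar c:=\tfrac12(c+c'),\qquad \delta:=\tfrac12(c'-c).
\]
For any constraint $s^Ty\ge b$ of $C$, let $\sigma:=s^Tc-b$ and $\sigma':=s^Tc'-b$. Both ellipsoids lie in $C$, so
\[
\|X^Ts\|\le\sigma,\qquad \|\Gamma X^Ts\|\le\sigma' .
\]
An ellipsoid $E(\bar c,\bar Q)$ satisfies the same constraint if $\|s\|_{\bar Q}\le(\sigma+\sigma')/2$. We construct such an ellipsoid in each of two cases.

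\emph{Case $\eta\le\frac12$.} Take $\bar Q:=X\big(\frac{I+\Gamma}2\big)^2X^T$. By the triangle inequality, $E(\bar c,\bar Q)\subseteq C$. We have $\bar Q\preceq(Q+Q')/2$ and $\|\bar c\|^2\le(\|c\|^2+\|c'\|^2)/2$. Moreover,
\[
\log\det\bar Q-\tfrac12(\log\det Q+\log\det Q')=\sum_i\log\frac{(1+\gamma_i)^2}{4\gamma_i}\ge\log\frac{(1+\eta)^2}{4\eta}\ge\log\frac98 .
\]
Hence $\Psi(\bar c,\bar Q)\le\frac12(\Psi+\Psi')-\log\frac98$.

\emph{Case $\eta>\frac12$.} Let $M:=X\Gamma X^T$ and take $\bar Q:=M+\delta\delta^T$. By Cauchy--Schwarz,
\[
\|s\|_{\bar Q}^2=(X^Ts)^T(\Gamma X^Ts)+(s^T\delta)^2\le\sigma\sigma'+\Big(\frac{\sigma'-\sigma}2\Big)^2=\Big(\frac{\sigma+\sigma'}2\Big)^2,
\]
so $E(\bar c,\bar Q)\subseteq C$. We have $M\preceq(Q+Q')/2$, $\det M=(\det Q\det Q')^{1/2}$, and $\|\bar c\|^2+\|\delta\|^2=(\|c\|^2+\|c'\|^2)/2$. Therefore
\[
\Psi(\bar c,\bar Q)\le\tfrac12(\Psi+\Psi')-\log(1+\delta^TM^{-1}\delta).
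\]
The new constraint and $Q'\succeq\eta M$ give $2s_0^T\delta\ge\|s_0\|_{Q'}\ge\sqrt\eta\,\|s_0\|_M$. So $\delta^TM^{-1}\delta\ge\eta/4>\frac18$, and again $\Psi(\bar c,\bar Q)\le\frac12(\Psi+\Psi')-\log\frac98$.

In both cases, optimality of $(c,Q)$ gives $\Psi\le\Psi(\bar c,\bar Q)$. Thus $\Psi'-\Psi\ge2\log\frac98>\frac15$.
\end{proof}

\subsection{Progress of One Phase}

\begin{lemma}\label{lem:phase}
The output of Algorithm~\ref{alg:phase} satisfies $\bD(\bar\alpha)\le\bD(\alpha^0)$. If $\Lambda_\omega(\as)\le\Lambda$ and $\bD(\alpha^0)-\bD(\as)\ge2\Delta$, then $\bD(\bar\alpha)\le\bD(\alpha^0)-\Delta$.
\end{lemma}

\begin{proof}
Let $U$ be the optimal value of the problem that defines $p$. Since $g$ is convex and $\alpha^0\in\mathcal A$, we have $\bD(\bar\alpha)\le U\le\bD(\alpha^0)$. For the second claim, suppose for contradiction that $U\ge\ell$.

Put $w^\circ:=\nabla f(A\bar\alpha)$. First-order optimality of $p$ says that, for every $a\in\mathcal A$,
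\[
(w^\circ)^TAa+g(a)\ \ge\ (w^\circ)^TA\bar\alpha+\sum_{a'}p_{a'}\,g(a').
\]
Subtracting $f^*(w^\circ)=(w^\circ)^TA\bar\alpha-f(A\bar\alpha)$ from both sides gives
\begin{equation}\label{eq:witness}
\Lag(a,w^\circ)\ge U\ge\ell\qquad\text{for all }a\in\mathcal A .
\end{equation}
In particular $\bD(a)\ge\ell$ for all $a\in\mathcal A$, so the loop was not left early. Taking $a=\alpha^0$ and using \eqref{eq:concave} gives $\|w^\circ-w_0\|^2\le2\Delta/\tau$.

Let $\bar N$ be the final value of $N$, and put $Q^\circ:=(I+\bar N)^{-1}$. Consider any cut step, with its values of $a,c,w,h,H$, and let $s:=Hh$. By \eqref{eq:witness}, $w^\circ$ belongs to the convex set onto which $c$ was projected. Hence $s^T(w^\circ-w)\ge0$, and
\[
s^T(w^\circ-c)\ \ge\ \|h\|_H^2\ >\ r\|h\|_H\ =\ r\|s\|_{H^{-1}}\ \ge\ r\|s\|_{Q^\circ},
\]
where the last step uses $H\preceq I+\bar N$. So $E(w^\circ,Q^\circ)$ lies in the final polyhedron. By $Q^\circ\preceq I$, Lemma~\ref{lem:count} and \eqref{eq:par},
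\[
\Psi(w^\circ,Q^\circ)\le\frac{2\Delta}{\tau r^2}+\log\det(I+\bar N)\le8\kappa+\tr\bar N\le12\kappa .
\]
The value of \eqref{eq:ell} starts at $0$, and by Lemma~\ref{lem:cut} each cut raises it by at least $\frac15$. There are therefore at most $60\kappa$ cut steps. With Lemma~\ref{lem:count}, the total number of steps is at most $66\kappa$. But the loop took $\lfloor66\kappa\rfloor+1$ steps, a contradiction.
\end{proof}

\subsection{Proof of the Suboptimality Bound (Theorem~\ref{thm:sparse})}

\begin{lemma}\label{lem:outer}
Suppose that $\Lambda_\omega(\as)\le\Lambda$ and $\|\as\|\le R$, with $\omega,\Lambda,R>0$ known. Then suboptimality $\epsilon$ can be reached in $O\big((\Lambda^2/(\tau\epsilon))^{1/3}+\log(2+nR^2/\Lambda^2)\big)$ rounds.
\end{lemma}

\begin{proof}
Start at $\PG(0)$, whose suboptimality is at most $e_0:=\beta R^2/2$ by \eqref{eq:pg}. Put $e_j:=(2/3)^je_0$. For $j=0,1,\dots$, as long as $e_j>\epsilon$, run Algorithm~\ref{alg:phase} from the current point with $\Delta=e_j/3$.

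Suppose the suboptimality before phase $j$ is at most $e_j$. If it is below $2\Delta=e_{j+1}$, it stays below by Lemma~\ref{lem:phase}. Otherwise the same lemma reduces it to at most $e_j-\Delta=e_{j+1}$. So the final point has suboptimality at most $\epsilon$.

By Remark~\ref{rem:cost}, phase $j$ takes $O(1+\kappa_j)$ rounds, where $\kappa_j=(3\Lambda^2/(\tau e_j))^{1/3}$. These numbers increase geometrically and are at most $(3\Lambda^2/(\tau\epsilon))^{1/3}$. The phases with $\kappa_j\ge1$ thus contribute the first term of the bound. Since $\kappa_0^3=6\Lambda^2/(nR^2)$, there are $O(\log(2+nR^2/\Lambda^2))$ phases with $\kappa_j<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $\omega=B/n$. Then $\Lambda_\omega(\as)\le B\log(4nL/B)+B/2\le B\varrho$, since $4\sqrt e<7$. Apply Lemma~\ref{lem:outer} with $\Lambda=B\varrho$ and $R^2=BL$, noting that $nR^2/\Lambda^2\le nL/B$.
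\end{proof}

\subsection{Proofs of the Duality Gap Bounds (Theorems~\ref{thm:main} and~\ref{thm:sc})}\label{app:gap}

\begin{lemma}\label{lem:contract}
Let every $g_i$ be $\mu$-strongly convex, with $\mu>0$. Given $y$ and $R>0$ with $\|y-\as\|\le R$, one can find $y'$ with $\|y'-\as\|\le R/4$ in $O(1+(\beta/\mu)^{1/3})$ rounds.
\end{lemma}

\begin{proof}
After one round to obtain $Ay$, replace $f$ by $f(\cdot+Ay)$ and $g_i$ by $g_i(\cdot+y_i)$. We may therefore assume $y=0$. Take $\omega=R/\sqrt n$. Since $\log t\le t/e$,
\[
\Lambda_\omega(\as)\le\frac{4\|\as\|^2}{e\,\omega}+\frac{n\omega}2\le2\sqrt n\,R=:\Lambda .
\]
Lemma~\ref{lem:outer} with $\epsilon=\mu R^2/32$ takes $O(1+(\beta/\mu)^{1/3})$ rounds. Its output satisfies $\frac\mu2\|y'-\as\|^2\le\mu R^2/32$ by strong convexity.
\end{proof}

\begin{lemma}\label{lem:cert}
(a) If $\|y-\as\|\le R$ and $\alpha=\PG(y)$, then $\|\alpha-y\|\le2R$, and some $\xi\in\partial\bD(\alpha)$ has $\|\xi\|\le4\beta R$.

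(b) Let $\xi\in\partial\bD(\alpha)$. If $\dom g$ lies in a ball of radius $R$, then $G(\alpha)\le2R\|\xi\|$. If $g$ is $\mu$-strongly convex with $\mu>0$, then $G(\alpha)\le\|\xi\|^2/(2\mu)$.
\end{lemma}

\begin{proof}
(a) Nonexpansiveness gives $\|\alpha-\as\|\le R$, so $\|\alpha-y\|\le2R$. By the optimality condition for $\PG(y)$, the vector
\[
\xi:=A^T\big(\nabla f(A\alpha)-\nabla f(Ay)\big)+\beta(y-\alpha)
\]
lies in $\partial\bD(\alpha)$. Its norm is at most $2\beta\|\alpha-y\|$.

(b) We have $\xi-A^T\nabla f(A\alpha)\in\partial g(\alpha)$. So the expression inside the supremum in \eqref{eq:gap} is at most $\xi^T(\alpha-u)-\frac\mu2\|\alpha-u\|^2$, with $\mu=0$ in the general convex case. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R:=\sqrt n\,L$, so that $\dom g$ lies in the ball of radius $R$ about $0$. Put
\[
\mu_j:=2^{j-1}\frac{\epsilon}{14R^2},\qquad R_j:=4^{-j}R ,
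\]
and let $J$ be the first index $j\ge1$ with $\mu_j\ge\beta$. Start with $\bD_0:=\bD$ and $y_0:=0$. For $j=1,\dots,J$, define
\[
\bD_j(\alpha):=\bD_{j-1}(\alpha)+\frac{\mu_j}2\|\alpha-y_{j-1}\|^2 .
\]
This problem has the form \eqref{eq:A}, with $\mu_j$-strongly convex regularizers that are known locally. Let $\as_j$ be its minimizer, and put $\as_0:=\as$.

We construct $y_j$ with $\|y_j-\as_j\|\le R_j$. This holds for $j=0$. The inequalities $\bD_j(\as_j)\le\bD_j(\as_{j-1})$ and $\bD_{j-1}(\as_{j-1})\le\bD_{j-1}(\as_j)$ imply
\[
\|y_{j-1}-\as_j\|\le\|y_{j-1}-\as_{j-1}\|\le R_{j-1}.
\]
Lemma~\ref{lem:contract}, applied to $\bD_j$, then supplies $y_j$. It follows that $\|y_j-y_{j-1}\|\le\frac54R_{j-1}$.

The output $\alpha$ is one proximal gradient step on $\bD_J$ from $y_J$, with the added quadratics treated as part of $g$. By Lemma~\ref{lem:cert}(a), some $\xi_J\in\partial\bD_J(\alpha)$ has $\|\xi_J\|\le4\beta R_J\le\mu_JR_{J-1}$. Also, for $1\le j\le J$,
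\[
\|\alpha-y_{j-1}\|\le2R_J+\frac54\sum_{i=j}^JR_{i-1}\le\Big(\frac12+\frac53\Big)R_{j-1}\le3R_{j-1}.
\]
The vector $\xi:=\xi_J-\sum_{j=1}^J\mu_j(\alpha-y_{j-1})$ lies in $\partial\bD(\alpha)$. Since $\mu_jR_{j-1}=2^{1-j}\mu_1R$, we get $\|\xi\|\le\mu_1R+6\mu_1R$. Lemma~\ref{lem:cert}(b) gives $G(\alpha)\le14\mu_1R^2=\epsilon$.

Finally, $\beta/\mu_j>1$ for $j<J$. The number of rounds is therefore
\[
\sum_{j=1}^JO\big(1+(\beta/\mu_j)^{1/3}\big)=O\big(1+(\beta/\mu_1)^{1/3}\big),
\qquad\text{where}\quad \frac\beta{\mu_1}=\frac{14L^2n^2}{\tau\epsilon}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
The value $G(0)=\sum_i[g_i(0)+g_i^*(-x_i^T\nabla f(0))]$ is finite and is computed in one round. If $G(0)\le\epsilon$, return $0$. Otherwise put $R:=(2G(0)/\mu)^{1/2}$, so that $\|\as\|\le R$ by strong convexity. Apply Lemma~\ref{lem:contract} $j$ times starting from $0$, and then take one proximal gradient step. By Lemma~\ref{lem:cert}, the result satisfies
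\[
G(\alpha)\le\frac{(4\beta\,4^{-j}R)^2}{2\mu}=16^{1-j}\Big(\frac\beta\mu\Big)^2G(0).
\]
Since $G(0)>\epsilon$, this is at most $\epsilon$ for some $j=O(\log(2+\beta G(0)/(\mu\epsilon)))$.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}
Let $p:=2T+4$ and $d=p+1$. With $\mathbf e_j$ the standard basis of $\R^d$, put $v_j:=(\mathbf e_j-\mathbf e_{j+1})/\sqrt2$ for $j\in[p]$. The matrix $A$ has $\lfloor n/p\rfloor\ge n/(2p)$ copies of each $v_j$. Machine~1 holds the copies with $j$ odd, and machine~2 those with $j$ even. The remaining columns are zero and are divided equally. Let $b:=b_1\mathbf e_1$ with $b_1:=B/(2\sqrt2\,p)$.

Define $u\in\R^n$ by dividing the weight $\frac B{2p}\big(1-\frac j{p+1}\big)$ equally among the copies of $v_j$, with weight zero on the other columns. Then $\|u\|_\infty\le B/n\le L$ and $\|u\|_1=B/4$. Every entry of $b-Au$ equals $b_1/(p+1)$. This residual is orthogonal to all columns, so $u$ minimizes $f(A\,\cdot)$. Hence $\|\as\|_1\le\|u\|_1\le B$ for every $\lambda>0$, and
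\[
\bD(\as)\le\bD(u)=\frac{b_1^2}{2\tau(p+1)}+\frac{\lambda B}4 .
\]
Fix $\lambda>0$ so small that the right-hand side is at most $b_1^2/(2\tau p)$.

Distinct vectors $v_j$ on the same machine have disjoint supports. By induction, $I_t\subseteq[t+1]$. So after $T$ rounds, $A\alpha$ is supported in $[T+2]=[p/2]$. Its entries sum to zero, so $b-A\alpha$ has at most $p/2$ nonzero entries, and they sum to $b_1$. By Cauchy--Schwarz, $\bD(\alpha)\ge f(A\alpha)\ge b_1^2/(\tau p)$. Therefore
\[
\bD(\alpha)-\bD(\as)\ge\frac{b_1^2}{2\tau p}=\frac{B^2}{16\tau p^3}=\frac{B^2}{128\,\tau(T+2)^3}. \qedhere
\]
\end{proof}

\begin{remark}
\ours{} is support-respecting, by induction on the round $t$. Suppose that all vectors received so far are supported in $I_{t-1}$. The problems that define $c$ and $w$ have unique solutions and are invariant under sign changes of the other coordinates. So these vectors are supported in $I_{t-1}$, as are the gradients of $f$ that the coordinator forms. If the support of $x_i$ misses $I_{t-1}$, every local problem for coordinate $i$ so far has been even and strictly convex, with solution $0$. Hence the replies in round $t$ are supported in $I_t$, and so is $A\alpha$ for every point $\alpha$ formed by then.
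\end{remark}

\end{document}
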